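\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{stat}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\F}{\mathscr{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\absco}{absco}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{\textbf{Smoothed Estimates of Transient Regimes\\ in Switched Linear Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $M$ real $N\times N$ matrices of norm at most one, $2\le M\le N$, is
perturbed once by an independent Gaussian matrix with norm of order
$\delta\le1$. For every $\eta>0$ it is proved that, with probability
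$1-O(e^{-N})$, all products of the perturbed matrices, normalized by the
joint spectral radius, are bounded by
$N^{C}\delta^{-(1+\eta)\log_MN-6}$, where $C=C(\eta)$. At a fixed noise level
the overshooting is thus polynomial in the dimension, whatever the nominal
system and the switching law. The same bound holds for the reciprocal of the
quasi-controllability measure and for the eccentricity of extremal norms. A
similar bound with $2\log_MN$ in place of $\log_MN$ holds on a neighborhood
of the perturbed family whose radius does not depend on $N$. For fixed $M$
both coefficients of $\log_MN$ are optimal at this level of confidence.
\end{abstract}

\section*{Introduction}

A stable linear system may amplify its initial state enormously before the
decay begins. This peak effect is familiar from feedback design
\cite{Izm,SK}. It is particularly hard to control for a system
\begin{equation}\label{sys}
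x(n+1)=A(n)x(n),\qquad A(n)\in\F=\{A_1,\ldots,A_M\},
\end{equation}
whose switching law is not known in advance. The joint spectral radius $\rho$
of $\F$ gives the worst rate of growth, and the problem is to estimate the
smallest constant $\chi$ in
\begin{equation}\label{peak}
\|x(n)\|\le\chi\,\rho^{\,n}\|x(0)\|,\qquad n=0,1,\ldots .
\end{equation}
The Jordan block
$\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ shows that this
constant can be infinite.

Kozyakin and Pokrovskii \cite{KP} asked whether large peaks are confined to
badly controllable or observable systems. They introduced a
quasi-controllability measure $\sigma_p$ and bounded the overshooting of a
stable system by $\sigma_p^{-1}$. The same measure controls extremal norms
and the Lipschitz constant of the joint spectral radius \cite{Koz}; see also
\cite{Bar,Wir}. These estimates are useful in high dimension only if
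$\sigma_p$ is not too small. The argument of \cite{KP} gains one dimension at
each step, and the explicit bound in \cite[Proposition~1.7]{KP} contains a
power $N-1$. Without a controllability assumption, the sharp order of growth
of products of $n$ factors at $\rho=1$ is $n^{N-1}$. The uniform form of this
bound was conjectured in \cite{EW} and proved in \cite{CS}.

It is natural to ask whether such behavior survives a small random error in
the coefficients, as in smoothed analysis \cite{ST}. For one matrix the answer
comes from the solution of Davies' conjecture \cite{Dav} by Banks, Kulkarni,
Mukherjee and Srivastava \cite{BKMS}; see \cite{JSS} for real noise. After a
Gaussian perturbation of size $\delta$, the eigenvectors have condition number
polynomial in $N/\delta$, and this bounds $\chi$. For several matrices there
is no common eigenbasis, and \eqref{peak} involves infinitely many products
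that all depend on the same noise.

In this paper we prove a regularization theorem for families. Put
$\ell=\log_MN$. For an arbitrary nominal family of contractions, the
quantities $\chi$ and $\sigma_p^{-1}$ of the perturbed family are at most
roughly $\delta^{-\ell}=N^{\log_M(1/\delta)}$, outside an event of probability
$O(e^{-N})$. They remain at most roughly $\delta^{-2\ell}$ after any further
perturbation of size $c(M)\delta$. Here ``roughly'' allows a fixed power of
$N/\delta$ and an arbitrarily small relative error in the exponent. The
precise statement is Theorem~\ref{main}. In Section~\ref{sharpS} both
exponents are shown to be optimal for fixed $M$, even for $\chi$ itself.

The optimality of the first exponent for $\chi$ refers to exponentially small
probabilities of failure. We do not decide whether, for fixed $M$, the
\emph{median} of $\chi$ is polynomial in $N$ and $1/\delta$ jointly. We show
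that it is so for Lur'e systems, and that the corresponding assertion for
Barabanov norms is false.

The mechanism is that reachable subspaces grow geometrically. Its algebraic
counterpart is known: generic families are dimension expanders \cite{LZ,Rei}
and generate the matrix algebra in logarithmically many steps \cite{KS}. We
need a metric version that is uniform in the nominal family. It is obtained by
covering an algebraic set with a number of cubes governed by its dimension and
degree, an idea taken from \cite{YC,BCL}.

\section{Quasi-controllability of perturbed families}

This section recalls the quasi-controllability measure and introduces an
expansion property that gives a lower bound for it.

\subsection{Definitions and first properties}

All matrices are real, $\|\cdot\|$ is the Euclidean norm or its operator norm,
and $P_V$ is the orthogonal projection onto $V$. Throughout,
$$
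2\le M\le N,\qquad \ell=\log_MN\ge1 .
$$
A family $\F=\{A_1,\ldots,A_M\}$ consists of $N\times N$ matrices, $\F^T$ is
the transposed family, and $\dist(\F,\F')=\max_i\|A_i-A_i'\|$. For a word
$w=i_1\ldots i_k$ of length $|w|=k$ put $A_w=A_{i_1}\cdots A_{i_k}$. The empty
word gives $I$. The \emph{overshooting measure} and the \emph{joint spectral
radius} are
$$
\chi(\F)=\sup_w\|A_w\|,\qquad
\rho(\F)=\lim_{k\to\infty}\max_{|w|=k}\|A_w\|^{1/k}.
$$
If $\rho(\F)>0$, put $\widehat\F=\F/\rho(\F)$. Then $\chi(\widehat\F)$ is the
best constant in \eqref{peak}. If \eqref{sys} is Lyapunov absolutely stable,
that is, $\chi(\F)<\infty$, then $\rho(\F)\le1$ and
$\chi(\F)\le\chi(\widehat\F)$.

A family is \emph{quasi-controllable} if its matrices have no common invariant
subspace other than $0$ and $\R^N$. Let $\F_p(x)=\{A_wx:|w|\le p\}$, and let
$\absco$ denote the absolute convex hull.

\begin{definition}[\cite{KP}]
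The quasi-controllability measure $\sigma_p(\F)$ is the largest $t$ such that,
for every unit vector $x$, the set $\absco\F_p(x)$ contains the ball of radius
$t$ centered at $0$.
\end{definition}

The measure is nondecreasing in $p$, and the separation theorem gives
\begin{equation}\label{dual}
\sigma_p(\F)=\min_{\|x\|=\|y\|=1}\ \max_{|w|\le p}|y^TA_wx| .
\end{equation}

A norm $\nu$ is \emph{extremal} if $\max_i\nu(A_ix)\le\rho(\F)\nu(x)$ for all
$x$. It is a \emph{Barabanov norm} if equality always holds. A
quasi-controllable family has $\rho(\F)>0$ and possesses a Barabanov norm
\cite{Bar,Wir}. The \emph{eccentricity} of $\nu$ is the ratio of its maximum to
its minimum on the unit sphere. Denote by $\ecc(\F)$ the supremum of the
eccentricities of all extremal norms. The next lemma is essentially contained
in \cite{KP,Koz}.

\begin{lemma}\label{chain}
If $\sigma_p(\F)>0$, then $\F$ is quasi-controllable and
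$$
\chi(\widehat\F)\le\ecc(\F)\le\sigma_p^{-1}(\widehat\F)
\le\max\{1,\rho(\F)\}^p\,\sigma_p^{-1}(\F).
$$
\end{lemma}

\begin{proof}
A nontrivial invariant subspace would make \eqref{dual} vanish. Products of
matrices from $\widehat\F$ do not increase an extremal norm $\nu$, which gives
the first inequality. For unit vectors $x,z$, the vector
$\sigma_p(\widehat\F)z$ lies in $\absco\widehat\F_p(x)$. Hence
$\sigma_p(\widehat\F)\nu(z)\le\nu(x)$, which gives the second. The third
follows from \eqref{dual}.
\end{proof}

\begin{definition}
A $\delta$-perturbation of $\{B_1,\ldots,B_M\}$ is the random family
$A_i=B_i+\delta G_i$, where all entries of $G_1,\ldots,G_M$ are independent
centered Gaussian variables of variance $1/N$.
\end{definition}

The noise is drawn once and does not change with time. If $Z$ is a block of
size at most $d\times d$ with such entries, then by
\cite[Theorem~II.13]{DS}
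\begin{equation}\label{norm}
\Pr\{\|Z\|>2\sqrt{d/N}+t\}\le e^{-Nt^2/2},\qquad t>0.
\end{equation}
In particular, $\Pr\{\|G_i\|>4\}\le e^{-2N}$.

We shall also use the standard \emph{conditioning principle}. Suppose that the
projections of $(G_1,\ldots,G_M)$ onto finitely many subspaces of the space of
tuples are observed in turn, each subspace being a Borel function of the
earlier observations. Then, given all the observations, the component
orthogonal to these subspaces has independent centered Gaussian coordinates
of variance $1/N$. This follows by induction from the independence of
orthogonal components.

\subsection{Expanding families}

For $1\le j\le m<N$ put
$$
\gamma_{j,m}(\F)=\min_{V\subseteq W}\ \max_i\|P_{W^\perp}A_iP_V\|,
\qquad \dim V=j,\quad\dim W=m .
$$
This quantity is $1$-Lipschitz in $\F$. Fix $0<\zeta\le1/4$ and put
$\mu=(1-\zeta)M\ge3/2$. Call a pair $1\le j\le m$ \emph{admissible} if
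$$
\text{(I)}\quad m\le\mu j,\ \ m\le\zeta N/2,\qquad\text{or}\qquad
\text{(II)}\quad m\le 5j/4,\ \ m\le N/2 .
$$
In this subsection the constants $C,C_0$ depend only on $\zeta$.

\begin{definition}
A family $\F$ is $\gamma$-expanding if $\gamma_{j,m}(\F)\ge\gamma$ and
$\gamma_{j,m}(\F^T)\ge\gamma$ for all admissible pairs.
\end{definition}

Given a subspace $V$ of dimension $j$ and a number $m$ with $j\le m<N$, define
$$
T:V^M\to V^\perp,\qquad T(v_1,\ldots,v_M)=P_{V^\perp}\sum_iA_iv_i .
$$
Let $z_1,z_2,\ldots$ be an orthonormal eigenbasis of $TT^*$ in $V^\perp$, with
eigenvalues $s_1^2\ge s_2^2\ge\cdots$. We call
$$
V^+=V\oplus\spn\{z_1,\ldots,z_{m-j+1}\}
$$
the \emph{extension} of $V$ to dimension $m+1$. With a fixed Borel choice of
eigenbases, it depends only on $V$ and the matrices $A_iP_V$. Let
${\bf S}_V(t)$ denote the ball of radius $t$ in $V$ centered at $0$.

\begin{lemma}\label{step}
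Let $\|A_i\|\le6$ and $\gamma_{j,m}(\F)\ge\gamma$, where $0<\gamma\le1$. Put
$\theta=\gamma/(8\sqrt M)$. If ${\bf S}_V(t)\subseteq\absco\F_k(x)$, then
${\bf S}_{V^+}(\theta t)\subseteq\absco\F_{k+1}(x)$.
\end{lemma}

\begin{proof}
For $W=V\oplus\spn\{z_1,\ldots,z_{m-j}\}$ we have
$s_{m-j+1}=\|P_{W^\perp}T\|\ge\gamma$. Hence, for a unit vector $z\in V^+$,
there are $v_i\in V$ with $P_{V^\perp}z=T(v_1,\ldots,v_M)$ and
$\sum_{i=1}^M\|v_i\|\le\sqrt M/\gamma$. The vector $v_0=z-\sum_iA_iv_i$
belongs to $V$, and
$$
z=v_0+\sum_{i=1}^MA_iv_i,\qquad
\sum_{i=0}^M\|v_i\|\le1+7\sqrt M/\gamma\le\theta^{-1}.
$$
The inclusion follows.
\end{proof}

\begin{lemma}\label{expsig}
Let $\F$ be $\gamma$-expanding, $0<\gamma\le1$, and let $\|A_i\|\le6$. Then
$\sigma_{2q}(\F)\ge\bigl(\gamma/(8\sqrt M)\bigr)^{2q}$ for some
$q\le\log_\mu N+C$.
\end{lemma}

\begin{proof}
Start from the line through a unit vector $x$. While the current dimension $j$
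is at most $N/2$, extend the subspace using the largest $m$ for which $(j,m)$
is admissible. The new dimension exceeds both $\min\{\mu j,\zeta N/2\}$ and
$\min\{5j/4,N/2\}$. After
$q\le\lceil\log_\mu N\rceil+\lceil\log_{5/4}(1/\zeta)\rceil$ steps we obtain a
subspace $V$ with $\dim V>N/2$ and
${\bf S}_V(\theta^q)\subseteq\absco\F_q(x)$.

The same construction for $\F^T$ and a unit vector $y$ gives a subspace $U$.
There is a unit vector $z\in U\cap V$, and $\theta^qz$ lies in both absolute
convex hulls. Therefore $\max_{|w|\le2q}|y^TA_wx|\ge\theta^{2q}$.
\end{proof}

\begin{theorem}\label{exp}
Let $\F$ be a $\delta$-perturbation of an arbitrary family, $\delta>0$. With
probability at least $1-Ce^{-N}$, all $\|G_i\|\le4$ and $\F$ is
$M^{-C_0}\delta$-expanding.
\end{theorem}

The expansion constant is linear in $\delta$ and depends neither on $N$ nor on
the nominal family. The proof is given in the Appendix.

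\section{Random perturbations and the peak effect}

We now state the main result and derive its consequences. After the proof we
turn to the two classes of structured systems considered in \cite{KP}.

\subsection{Estimate of the overshooting measure}

\begin{theorem}\label{main}
For every $\eta>0$ there is a constant $C$ with the following property. Let
$2\le M\le N$, $0<\delta\le1$, and let $\F$ be a $\delta$-perturbation of a
family with $\|B_i\|\le1$. Put
$$
p_1=(1+\eta)\ell+6,\qquad p_2=2(1+\eta)\ell+C .
$$
Then, with probability at least $1-Ce^{-N}$, the following assertions hold.
\begin{itemize}
\item[\rm(i)] The family $\F$ is quasi-controllable and, for $p\ge p_1$,
$$
\chi(\widehat\F)\le\ecc(\F)\le\sigma_p^{-1}(\widehat\F)\le N^C\delta^{-p_1}.
$$
\item[\rm(ii)] Every family $\F'$ with $\dist(\F,\F')\le M^{-C}\delta$ is
quasi-controllable and, for $p\ge p_2$,
$$
\chi(\widehat{\F'})\le\ecc(\F')\le\sigma_p^{-1}(\widehat{\F'})
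\le N^C\delta^{-p_2}.
$$
\end{itemize}
\end{theorem}

For fixed $\delta$ these bounds are polynomial in $N$. If $M\ge N^a$ with a
fixed $a>0$, they are polynomial in $N$ and $1/\delta$ jointly. The switching
law, and the family $\F'$ in (ii), may be chosen with full knowledge of the
noise.

\begin{cor}
On the event of Theorem~\ref{main}, for all $k\ge1$,
$$
\rho(\F)\le\max_{|w|=k}\|A_w\|^{1/k}\le(N^C\delta^{-p_1})^{1/k}\rho(\F).
$$
Moreover, $\rho$ is Lipschitz with constant $N^C\delta^{-p_2}$ on the ball of
radius $M^{-C}\delta$ centered at $\F$.
\end{cor}

\begin{proof}
The first assertion follows from (i). Evaluating the matrices of $\F''$ in an
extremal norm of $\F'$ gives
$\rho(\F'')\le\rho(\F')+\ecc(\F')\dist(\F',\F'')$. Now use (ii) and
interchange the two families.
\end{proof}

The method also applies in continuous time. Consider $\dot x=A(t)x$ with
piecewise constant $A(t)\in\F$. Let $\Phi(t)$ be the transition matrix, and
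let $\lambda=\lim_{t\to\infty}t^{-1}\log\sup\|\Phi(t)\|$, the supremum being
taken over all switching laws.

\begin{cor}
For $\F$ as in Theorem~\ref{main} and an absolute constant $C$, with
probability at least $1-Ce^{-N}$,
$$
\|\Phi(t)\|\le N^C\delta^{-C\ell}e^{\lambda t}
$$
for all $t\ge0$ and all switching laws.
\end{cor}

\begin{proof}
Use the event of Theorem~\ref{exp} with $\zeta=1/4$, and put
$\gamma=M^{-C_0}\delta$ and $h=\gamma/200$. Then $\|A_i\|\le5$ and
$|\lambda|\le5$. The matrix $E_i=\exp h(A_i-\lambda I)$ differs from
$(1-h\lambda)I+hA_i$ by at most $100h^2=h\gamma/2$. Since
$P_{W^\perp}P_V=0$ for $V\subseteq W$, the family $\{E_i\}$ is
$h\gamma/2$-expanding. By Lemma~\ref{expsig}, its measure $\sigma_{2q}$ is at
least $\sigma=N^{-C}\delta^{C\ell}$.

We conclude as in \cite[Lemma~2.6]{KP}. Suppose that $R=e^{-\lambda t}\Phi(t)$
satisfies $\sigma\|R\|>1$, so that $t>0$. For every $x$ there is a word with
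$|w|\le2q$ and $\|RE_wx\|\ge\sigma\|R\|\,\|x\|$. Each such step takes a time
between $t$ and $t+2qh$. Repeating it produces a trajectory with exponent
greater than $\lambda$, which is impossible.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Choose $0<\zeta\le1/4$ so that $(1+\zeta)/(1+\log_2(1-\zeta))\le1+\eta$. Since
$M\ge2$, this gives
\begin{equation}\label{zeta}
(1+\zeta)\log_\mu N\le(1+\eta)\ell .
\end{equation}
The constants $C$ below depend only on $\eta$. We may assume that $N$ is large
in terms of $\eta$, because otherwise the probability bound is void for large
$C$. Let $\Omega$ be the event of Theorem~\ref{exp} and put
$\gamma=M^{-C_0}\delta$. On $\Omega$ we have $\|A_i\|\le5$. We shall repeatedly
use the fact that $q\le C\ell$ implies $2^q\le M^q\le N^C$.

On $\Omega$, a family $\F'$ with $\dist(\F,\F')\le\gamma/2$ is
$\gamma/2$-expanding, and its matrices have norms at most $6$. Thus (ii)
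follows from Lemmas~\ref{expsig} and~\ref{chain} and from \eqref{zeta}.

To prove (i), we stop both sequences of subspaces near dimension $\sqrt N$ and
join them through a block of noise that has not yet been used. Put
$d=\lceil\sqrt N\log N\rceil$. For large $N$ we have $3d\le\zeta N/2$ and
$(2d)^2\le N^{1+\zeta}$. Define
$$
j_0=1,\qquad j_{k+1}=\min\{\lfloor\mu j_k\rfloor+1,\,2d\},
$$
until the value $j_{q-1}=2d$ is reached, and put $j_q=3d$. All pairs
$(j_k,j_{k+1}-1)$ are admissible of type (I). Moreover $q\le\log_\mu(2d)+2$,
so \eqref{zeta} gives
$$
2q+2\le p_1 .
$$
Put $\theta=\gamma/(8\sqrt M)$ and
$$
f(x,y)=\max_{|w|\le2q+1}|y^TA_wx|,\qquad
\tau=\frac{\theta^{2q}\delta^2}{2\sqrt N}\ge N^{-C}\delta^{2q+2}.
$$

\begin{lemma}\label{fixed}
For fixed unit vectors $x,y$,
$$
\Pr\bigl(\Omega\cap\{f(x,y)<\tau\}\bigr)\le(\delta/2)^{d^2}.
$$
\end{lemma}

\begin{proof}
Let $V_0=\spn\{x\}$, and let $V_{k+1}$ be the extension of $V_k$ to dimension
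$j_{k+1}$. Define $U_k$ in the same way from $y$ and $\F^T$. These subspaces
are defined whether or not $\Omega$ occurs. They are determined by the
successive observations $G_iP_{V_k}$ and $P_{U_k}G_i$ with $k\le q-1$.

The block of $G_1$ that maps $V_q\ominus V_{q-1}$ to $U_q\ominus U_{q-1}$ is
orthogonal to everything observed. Let $v$ and $u$ run through orthonormal
bases of these two $d$-dimensional spaces. By the conditioning principle, the
$d^2$ numbers $u^TA_1v$ are conditionally independent Gaussian variables of
variance $\delta^2/N$. Whatever their means, the probability that all of them
have modulus at most $\delta^2/(2\sqrt N)$ does not exceed $(\delta/2)^{d^2}$.

On $\Omega$, Lemma~\ref{step} gives $\theta^qv\in\absco\F_q(x)$ and
$\theta^qu\in\absco\F^T_q(y)$. Hence $f(x,y)\ge\theta^{2q}|u^TA_1v|$ for all
$u,v$, and the lemma follows.
\end{proof}

On $\Omega$ the function $f$ is $5^{2q+1}$-Lipschitz in each of the unit
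vectors $x,y$. Take an $\varepsilon$-net of the unit sphere with
$\varepsilon=5^{-2q-1}\tau/4$ and at most $(3/\varepsilon)^N$ points. Note that
$3/\varepsilon\le(2/\delta)^{C\log N}$. By Lemma~\ref{fixed}, the probability
that $\Omega$ occurs and $f<\tau$ at some pair of net points is at most
$$
(2/\delta)^{2CN\log N-N\log^2N}\le e^{-N}.
$$
On the rest of $\Omega$ we have $f\ge\tau/2$ at all pairs of unit vectors, so
that $\sigma_{2q+1}(\F)\ge\tau/2$. Lemma~\ref{chain} now gives
$$
\sigma_{2q+1}^{-1}(\widehat\F)\le2\cdot5^{2q+1}/\tau\le N^C\delta^{-p_1},
$$
together with the other inequalities in (i). The theorem is proved. \qed

\subsection{Lur'e systems and desynchronized systems}

For the two classes of systems in \cite{KP}, the natural perturbations are
those that preserve the structure, and Theorem~\ref{main} does not cover them.
Separate arguments give bounds polynomial in both $N$ and $1/\delta$.

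The Lur'e system $x(n+1)=Ax(n)+bu(n)$, $|u(n)|\le|c^Tx(n)|$, corresponds to the
family $\F_*=\{A-bc^T,A+bc^T\}$. It is enough to perturb $b$ and $c$. The
resulting family need not be quasi-controllable.

\begin{theorem}\label{lure}
Let $\|A\|,\|b_0\|,\|c_0\|\le1$ and $0<\delta,\varepsilon\le1$. Put
$b=b_0+\delta g$ and $c=c_0+\delta g'$, where the coordinates of $g,g'$ are
independent centered Gaussian variables of variance $1/N$. Then, with
probability at least $1-4\varepsilon-2e^{-2N}$,
$$
\chi(\widehat\F_*)\le CN^{10}(\varepsilon\delta)^{-14},
$$
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Write $\rho=\rho(\F_*)$ and $h_k=c^TA^kb$. First fix $b,c$ with $h_0\ne0$,
which holds almost surely. Start from $x(0)=b$ and switch by independent fair
signs. The numbers $m_n=\mathbb E(c^Tx(n))^2$ satisfy
$$
m_n=h_n^2+\sum_{k<n}h_{n-1-k}^2m_k .
$$
For $\lambda>\rho$, the finite sum $\Sigma=\sum m_n\lambda^{-2n}$ therefore
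satisfies $\Sigma=(\lambda^2+\Sigma)\sum h_k^2\lambda^{-2k-2}$. Letting
$\lambda\downarrow\rho$, we obtain
\begin{equation}\label{ms}
|h_0|\le\rho,\qquad \sum_{k\ge0}h_k^2\rho^{-2k}\le\rho^2 .
\end{equation}

Put $t=\varepsilon^2\delta^2/N$, $K=300N/t^2$ and
$\Gamma_\lambda=\sum_{k\ge0}\lambda^{-2k}(A^k)^TA^k$. For a fixed unit vector
$z$, each of the events $(z^Tb)^2<t$ and $(z^Tc)^2<t$ has probability at most
$\varepsilon$. Hence, outside an event of probability $2\varepsilon+2e^{-2N}$,
we have $|c^Tb|\ge t$ and $\|b\|,\|c\|\le4$. In that case $t\le\rho\le17$.

We claim that $\|\Gamma_\rho\|\le K$ outside a further event of probability
$2\varepsilon$. This is clear if $A=0$. Otherwise $\|\Gamma_\lambda\|$
decreases continuously from $\infty$ to $1$ as $\lambda$ increases from the
spectral radius of $A$ to $\infty$. Choose a nonrandom $\lambda$ with
$\|\Gamma_\lambda\|=K$, and put $\Gamma'=\sum\lambda^{-2k}A^kbb^T(A^k)^T$. Take
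for $z$ first a leading eigenvector of $\Gamma_\lambda$ and then, given $b$, a
leading eigenvector of $\Gamma'$. With probability at least $1-2\varepsilon$,
$$
\sum_kh_k^2\lambda^{-2k}=c^T\Gamma'c\ge\frac tN\tr\Gamma'
=\frac tN\,b^T\Gamma_\lambda b\ge\frac{t^2K}N=300>17^2 .
$$
By \eqref{ms} this forces $\rho\ge\lambda$, and the claim follows.

Put $F=A/\rho$ and $D=bc^T/\rho$. From
$F^T\Gamma_\rho F=\Gamma_\rho-I\le(1-1/K)\Gamma_\rho$ we get
$$
\|F^k\|\le K^{1/2}(1-1/K)^{k/2},\qquad \sum_k\|F^k\|\le2K^{3/2}.
$$
If $R$ is a product of matrices $F\pm D$, then $(DR)^n$ is an absolutely convex
combination of such products, of length proportional to $n$. The spectral
radius of $DR$ is therefore at most $1$. As $D$ has rank one, $DRD=\alpha D$
with $|\alpha|\le1$. Now expand an arbitrary product of matrices $F\pm D$ and
group the terms by the first and last occurrences of $D$. Its norm is at most
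$$
K^{1/2}+\|D\|\Bigl(\sum_k\|F^k\|\Bigr)^2\le65K^3/t ,
$$
which is the required estimate.
\end{proof}

The desynchronized system with matrix $A$ corresponds to the family
$A_i=I+e_ie_i^T(A-I)$, $i=1,\ldots,N$. Here a shortened form of the argument in
\cite[Proposition~1.7]{KP} suffices.

\begin{stat}
Let $A=B+\delta G_1$ with arbitrary $B$ and $\delta>0$, and let
$\varepsilon>0$. With probability at least $1-2\varepsilon$, the overshooting
measure of the desynchronized system is either infinite or at most
$4N^{11/2}(\varepsilon\delta)^{-2}$.
\end{stat}

\begin{proof}
Put $D=A-I$. By the bound on the Gaussian density, with probability at least
$1-2\varepsilon$ all entries of $D$ have modulus at least
$\varepsilon\delta N^{-5/2}$, and each column is at distance at least
$\varepsilon\delta N^{-3/2}$ from the span of the others. Then
$\|Dx\|\ge\varepsilon\delta N^{-2}\|x\|$. The identity
$$
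y^T(A_k-I)(A_i-I)x=y_kD_{ki}(Dx)_i
$$
and \eqref{dual} give $4\sigma_2\ge(\varepsilon\delta)^2N^{-11/2}$. If the
overshooting measure is finite, then $\rho\le1$ and Lemma~\ref{chain} applies.
\end{proof}

\section{Sharpness of the estimates}\label{sharpS}

We show that the coefficients of $\ell$ in Theorem~\ref{main} cannot be
reduced. For Barabanov norms, and so for the quasi-controllability measure of
the normalized family, the exponent $\ell$ is attained with overwhelming
probability.

\begin{stat}
Let $\F$ be a $\delta$-perturbation of $B_1=\cdots=B_M=e_1e_1^T$, where
$0<\delta<1/8$. With probability at least $1-Me^{-2N}$, every Barabanov norm
of $\F$ has eccentricity at least $(8\delta)^{1-\ell}$.
\end{stat}

\begin{proof}
Suppose that all $\|G_i\|\le4$. By the Bauer--Fike theorem and continuity,
$A_1$ has an eigenvalue within $4\delta$ of $1$. So $\rho(\F)\ge1/2$. Let $q$
be the largest integer with $1+M+\cdots+M^q<N$; then $q+1>\ell-1$. There is a
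unit vector $x$ with $e_1^TG_wx=0$ for all $|w|\le q$. By induction,
$A_wx=\delta^{|w|}G_wx$ for $|w|\le q+1$. For a Barabanov norm $\nu$ this gives
$$
2^{-q-1}\nu(x)\le\max_{|w|=q+1}\nu(A_wx)
\le(4\delta)^{q+1}\max_{\|z\|=1}\nu(z).
$$
The assertion follows.
\end{proof}

Thus, for fixed $M$, no bound polynomial in $N/\delta$ holds for Barabanov
norms, in contrast to the eigenvector bound of \cite{BKMS}. The next theorem
concerns the overshooting itself.

\begin{theorem}\label{sharp}
Fix $M\ge2$, $a>0$ and $0<\eta<1$. Let $N$ be sufficiently large and
$N^{-a}\le\delta\le1/20$. For each of the following assertions there is a
family with $\|B_i\|=1$ whose $\delta$-perturbation $\F$ satisfies it.
\begin{itemize}
\item[\rm(i)] With probability at least $\exp(-N^{1-\eta/2})$,
$$
\chi(\widehat\F)\ge\tfrac1{192}(10\delta)^{-(1-\eta)\ell}.
$$
\item[\rm(ii)] With probability tending to $1$ as $N\to\infty$, there is a
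quasi-controllable family $\F'$ with $\dist(\F,\F')\le6N^{-\eta/4}\delta$ and
$$
\chi(\widehat{\F'})\ge\tfrac1{192}(10\delta)^{-2(1-\eta)\ell}.
$$
\end{itemize}
\end{theorem}

The probability in (i) is much larger than $e^{-N}$. Taking $\delta=1/N$, we
see that both bounds for $\chi$ in Theorem~\ref{main} become false if the
coefficient of $\ell$ is taken below $1$ or below $2$, respectively.

The nominal system in the proof is a delay line. Let
$L=\spn\{e_1,\ldots,e_n\}$, $2\le n\le N$, and define $Je_k=e_{k+1}$ for $k<n$
and $Je_k=0$ for $k\ge n$. A large peak appears if the perturbation returns
only a very weak signal from $L$ to $L$.

\begin{lemma}\label{line}
Let $A_i=J+H_i$, where $\|H_i\|\le1/4$ and
$$
\omega=\sum_{k\ge1}2^k\max_{|w|=k}\|P_LH_wP_L\|\le2^{-n-3}.
$$
If $\rho(\F)>0$, then $\chi(\widehat\F)\ge2^{n-2}$.
\end{lemma}

\begin{proof}
Expand $2^{|w|}A_w$ into monomials and split each monomial into maximal runs
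of factors $2J$ and of factors $2H_i$. Summed over its possible lengths, a run
of the first kind contributes at most $\sum_{k<n}2^k<2^n$. Since $J=P_LJP_L$,
an interior run of the second kind contributes at most $\omega$. A possibly
empty run of the second kind at either end contributes at most $2$. Thus
$$
2^{|w|}\|A_w\|\le1+4\cdot2^n\sum_{m\ge0}(2^n\omega)^m
$$
for all $w$, and $\rho(\F)\le1/2$.

In $e_n^T(2A_1)^{n-1}e_1$, the monomial without $H_1$ equals $2^{n-1}$. In the
other monomials, every run of the second kind may be placed between two
projections $P_L$. Their total modulus is therefore at most
$2^n\sum_{m\ge1}(2^n\omega)^m\le2^n/7$. Hence
$\|(2A_1)^{n-1}\|\ge2^{n-2}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Constants may now depend on $M,a,\eta$. Take
$q=\lfloor(1-\eta)\ell/2\rfloor$ for (i) and $q=\lfloor(1-\eta)\ell\rfloor$
for (ii). Put
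$$
\tau=(10\delta)^{2q+2},\qquad n=\Bigl\lfloor\log_2\frac1{24\tau}\Bigr\rfloor,
\qquad d=2nM^q,\qquad B_i=J .
$$
For large $N$ we have $q\ge1$ and $2\le n\le C\log^2N$. Also
$3\tau\le2^{-n-3}$ and $2^{n-2}\ge1/(192\tau)$. It therefore suffices to apply
Lemma~\ref{line} with $\omega\le3\tau$.

Define increasing sequences of subspaces by $X_0=Y_0=L$ and
\begin{align*}
X_{k+1}&=L+\sum_iP_{L^\perp}G_iX_k, & X&=X_q,\\
Y_{k+1}&=L+\sum_iP_{X^\perp}G_i^TY_k, & Y&=Y_q .
\end{align*}
Both $X$ and $Y$ have dimension at most $d$, and $Y\ominus L$ is orthogonal
to $X$. Put
$$
Z_i=P_YG_iP_X,\qquad \widetilde G_i=G_i-Z_i .
$$
For $k<q$ we have $G_iX_k\subseteq X_{k+1}$ and $P_YX=L$, so
$\widetilde G_iX_k\subseteq X_{k+1}$. Also
$\widetilde G_i^TY_k=P_{X^\perp}G_i^TY_k\subseteq Y_{k+1}$ and
$P_Y\widetilde G_iP_X=0$. Splitting a word at a middle letter, we obtain
\begin{equation}\label{noreturn}
P_L\widetilde G_wP_L=0,\qquad 1\le|w|\le2q+1 .
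\end{equation}

The subspaces are determined by the successive observations
$P_{L^\perp}G_iP_{X_k}$ and then $P_{Y_k}G_iP_{X^\perp}$, with $k<q$. Since
$G_iX_{q-1}\subseteq X$,
$$
Z_i=P_LG_iP_X+P_{Y\ominus L}\,G_i\,P_{X\ominus X_{q-1}} .
$$
These two blocks are orthogonal to each other and to everything observed.
Conditionally, they have independent centered Gaussian entries of variance
$1/N$, and there are at most $d^2$ such entries for each $i$.

(i) Here $Md^2\le CN^{1-\eta}\log^4N$. All these entries have modulus at most
$\tau/d$ with probability at least
$$
\Bigl(\frac{\tau}{3d}\Bigr)^{Md^2}\ge\exp(-CN^{1-\eta}\log^6N).
$$
After subtracting $Me^{-2N}$, we find that $\|Z_i\|\le\tau$ and $\|G_i\|\le4$
for all $i$ with probability at least $\exp(-N^{1-\eta/2})$. In that case
$\|G_w-\widetilde G_w\|\le k5^{k-1}\tau$ for $|w|=k$. For $H_i=\delta G_i$,
relation \eqref{noreturn} gives
$$
\omega\le\sum_{k\ge1}(2\delta)^kk5^{k-1}\tau+\sum_{k\ge2q+2}(8\delta)^k
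\le3\tau .
$$
Finally, $\rho(\F)>0$ almost surely, since $A_1$ is invertible.

(ii) Here $d\le N^{1-\eta/2}$. Apply \eqref{norm} with $t=N^{-\eta/4}$ to each
of the two blocks. With probability tending to $1$, we have
$\|Z_i\|\le6N^{-\eta/4}$ and $\|\widetilde G_i\|\le5$ for all $i$. Take
$\F'=\{J+\delta\widetilde G_i\}$. By \eqref{noreturn},
$$
\omega\le\sum_{k\ge2q+2}(10\delta)^k\le2\tau .
$$
On the event of Theorem~\ref{main}(ii), this family is quasi-controllable for
large $N$, and so $\rho(\F')>0$.
\end{proof}

\section*{Appendix. Proof of Theorem \ref{exp}}

A direct net argument would have to resolve the subspaces to an accuracy
proportional to $\delta/\max\|B_i\|$, and this would spoil the linear
dependence on $\delta$. We use instead the following theorem of Basu, Pollack
and Roy \cite{BPR}.

\medskip
\emph{Let an algebraic subset of $\R^r$ of real dimension $D$ be defined by
polynomials of degree at most $\kappa$. Then $t$ polynomials of degree at most
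$\kappa$ realize on this set at most
$\kappa(2\kappa-1)^{r-1}\sum_{i=0}^D\binom ti4^i$ sign patterns in
$\{-,0,+\}^t$.}

\medskip
Fix an admissible pair $(j,m)$; then $m\le Mj$ and $m\le N/2$. Represent
$V\subseteq W$ by an $N\times m$ matrix $Q$ with $Q^TQ=I$, whose columns span
$W$ and whose first $j$ columns $Q'$ span $V$. Such matrices form an algebraic
set $\mathscr Q$ of dimension $D=mN-m(m+1)/2$. Put
$$
s=MjN,\qquad n=Mj(N-m),\qquad \beta=\min\{\zeta/2,1/40\}.
$$
Then $s/2\le n\le s$. We claim that
\begin{equation}\label{slack}
n-D\ge\beta s .\tag{A.1}
\end{equation}
In case (I), $n\ge(1-\zeta/2)s$ and $D\le(1-\zeta)s$. In case (II),
$$
2j(N-m)-D\ge m\Bigl(\frac35N-\frac{11}{10}m\Bigr)\ge\frac{jN}{20},
$$
so that $n-D\ge(M-2)jN/2+jN/20\ge s/40$. This proves \eqref{slack}.

Put $\Lambda_Q(X)=(I-QQ^T)XQ'$ and
\begin{align*}
\Psi(Q)&=\sqrt N\,\bigl(Q,\ \delta^{-1}\Lambda_Q(B_1),\ldots,
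\delta^{-1}\Lambda_Q(B_M)\bigr),\\
\xi(Q)&=\sqrt N\,\delta^{-1}\bigl(\Lambda_Q(A_1),\ldots,\Lambda_Q(A_M)\bigr).
\end{align*}
Tuples of matrices are measured here in the Frobenius norm $\|\cdot\|_F$. The
map $\Psi$ is nonrandom and polynomial of degree at most $3$. It takes values
in $\R^{n'}$, where $n'=mN+s\le2s$.

For an integer $k\ge1$, let $\mathscr E$ be the event that all $\|G_i\|\le4$
and $\gamma_{j,m}(\F)\le\delta/k$. On $\mathscr E$ there is $Q\in\mathscr Q$
with $\|\Lambda_Q(A_i)\|\le\delta/k$, and hence
$\|\Lambda_Q(B_i)\|\le5\delta$, for all $i$. These matrices have $j$ columns,
so
\begin{equation}\label{bounded}
\|\xi(Q)\|_F\le\sqrt s/k,\qquad \|\Psi(Q)\|_F\le5\sqrt{n'} .\tag{A.2}
\end{equation}

Let us count the positions that $\Psi(Q)$ can occupy. A ball of radius
$R\sqrt r$ in $\R^r$ has volume at most $(R\sqrt{2\pi e})^r$. The half-open unit
lattice cubes that meet the ball of radius $5\sqrt{n'}$ lie in the ball of
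radius $6\sqrt{n'}$, so there are at most $25^{n'}$ of them. Divide each into
cubes of side $1/k$. Within one unit cube, the small cube containing $\Psi(Q)$
is determined by the signs of $n'k$ polynomials in $Q$ of degree at most $3$.
By the quoted theorem, $\Psi(\mathscr Q)$ meets at most
$$
5^{mN}4^D(en'k/D)^D\le20^se^{2s}k^D
$$
of these small cubes. Altogether it meets at most $c_1^sk^D$ small cubes in the
selected unit cubes, where $c_1$ is an absolute constant. For each of them fix
a nonrandom representative $\bar Q\in\mathscr Q$ whose image lies in it.

Let $Q$ satisfy \eqref{bounded}, and let $\bar Q$ represent its cube. Then
$\|\Psi(Q)-\Psi(\bar Q)\|_F\le\sqrt{n'}/k$. On $\mathscr E$ we also have
$$
\|\Lambda_Q(G_i)-\Lambda_{\bar Q}(G_i)\|_F\le12\|Q-\bar Q\|_F .
$$
Since $s\le2n$ and $n'\le4n$, it follows that
$$
\|\xi(\bar Q)\|_F\le\frac{\sqrt s+\sqrt{n'}+12\sqrt{Mn'}}k
\le\frac{28\sqrt{Mn}}k .
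$$
For fixed $\bar Q$, the vector $\xi(\bar Q)$ is a shifted standard Gaussian
vector in a space of dimension $n$. Its density is at most $(2\pi)^{-n/2}$, so
the last inequality has probability at most $(47\sqrt M/k)^n$. Summing over the
representatives and using \eqref{slack}, we obtain
$$
\Pr(\mathscr E)\le\bigl(47c_1\sqrt M\,k^{-\beta}\bigr)^s .
$$
Take $k=M^{C_0}$ with a sufficiently large integer $C_0=C_0(\zeta)$. Then
$\Pr(\mathscr E)\le e^{-MjN}$.

The same estimate holds for $\F^T$, and for each $j$ there are at most $Mj$
admissible values of $m$. By \eqref{norm}, the total probability of failure is
at most
$$
Me^{-2N}+2\sum_{j\ge1}Mj\,e^{-MjN}\le Ce^{-N}.
$$
The theorem is proved. \qed

\end{document}
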